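\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Lower Bound for Copeland Winners\\ in Dueling Bandits with Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Bengs, Haddenhorst and H\"ullermeier on the number of duels needed to identify a Copeland winner when a duel may end in an indifference. For each suboptimal arm, we list the half points it has conceded and hand back those on which the learner spends the fewest samples. This one construction covers binary and ternary feedback, and it replaces the enumeration of subsets in the original proof. It also closes a gap of a factor two in that proof and yields a sharper bound in closed form.
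\end{abstract}

\section{INTRODUCTION}

In a dueling bandits problem \citep{yue,survey}, a learner gathers information about a set of arms through noisy comparisons of two arms at a time. When the judge is a person, a comparison may end with neither arm preferred. The arms can then be ranked like the players of a round-robin chess tournament, with one point for a win and half a point for a draw. An arm with the most points is a Copeland winner.

\citet{bhh} introduced the task of finding such an arm from ternary feedback with a prescribed confidence. Their main theorem (Theorem~2.1 there and here) is an instance-dependent lower bound on the expected number of duels, and it is the benchmark for their algorithms. Its proof treats binary and ternary feedback separately. In each setting it distinguishes how a suboptimal arm fares against the winner, builds an alternative instance for every subset of opponents of suitable size, and counts how often each duel occurs in the resulting inequalities.

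We show that one set of opponents per arm is enough. The complete proof is Section~\ref{sec:proof}. The only result it quotes is an elementary inequality in one real variable, which supplies the constant $2.4$.

\paragraph{Outline and Contributions}
\begin{enumerate}
\item \textbf{One proof for both feedback models (Sections~\ref{sec:lower} and~\ref{sec:proof}):} We prove the lower bound with its original constants. The combinatorial step reduces to the fact that the smallest entries of a list have an average no larger than that of the whole list.
\item \textbf{Indifferent pairs (Section~\ref{sec:counting}):} The original argument counts the samples of an indifferent pair once for each of its two arms. Our alternative instances cost at most half as much divergence, which pays for this.
\item \textbf{A closed form (Section~\ref{sec:sharper}):} The same proof gives a stronger bound without binomial coefficients. It also gives the refined variant in the appendix of \citet{bhh}.
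\end{enumerate}

\section{PROBLEM FORMULATION}

Let $\mathcal A=\{1,\dots,n\}$ with $n\ge2$. An instance $\bP$ assigns to any two distinct arms $j,k$ a distribution
\[
P^{(j,k)}=\big(P^{(j,k)}_\succ,\,P^{(j,k)}_\cong,\,P^{(j,k)}_\prec\big)
\]
on the outcomes $j\succ k$, $j\cong k$ and $j\prec k$, where $P^{(k,j)}$ is the same vector in reverse order. We say that $j$ \emph{beats} $k$ if $j\succ k$ is the unique mode, and that $j$ and $k$ are \emph{indifferent} if $j\cong k$ is the unique mode. The Copeland score $\CP(j)$ counts $1$ for each arm that $j$ beats and $1/2$ for each arm indifferent to $j$. Pairs without a unique mode are allowed and give no points to either arm. The Copeland winners are the arms of maximal score.

In round $t$, a possibly randomized learner uses its past observations to choose two arms $i_t,j_t$, and it sees a fresh draw $o_t$ from $P^{(i_t,j_t)}$. (Comparing an arm with itself reveals nothing.) At a stopping time $\tau$ it returns an arm $\hat\imath$. The learner is \emph{$\delta$-correct} on a class of instances if, on each of them, the probability that it returns an arm which is not a Copeland winner is at most $\delta\in(0,1)$.

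\subsection{RELATED WORK}

The closest work is \citet{bhh}, and we know of no other proof of their bound. Our theorem numbers and comments refer to the arXiv version of that paper. Like its authors, we change the duels of one suboptimal arm until that arm overtakes the winner, and we then apply the change-of-measure inequality of \citet[Lemma~1]{kcg}.

For binary feedback, regret with respect to Copeland winners was studied by \citet{zoghi} and \citet{khn}. The latter paper anticipates two of our steps. Its asymptotic lower bound charges a reversed duel only the divergence to $1/2$, and without indifferences our alternative instances do the same. Its authors also note, when discussing computation, that among constraints indexed by the subsets of a fixed size only the one with the smallest terms matters. For a single categorical distribution, \citet{shah} bound the cost of mode identification by moving just past a tie between two categories. Lower bounds for identifying a Condorcet winner, an arm that beats all others, are given by \citet{hbh} and \citet{saad}.

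What we add is the accounting by half points, which treats defeats and indifferences alike, together with a reweighting of ternary distributions whose cost matches this accounting.

\subsection{LOWER BOUNDS}\label{sec:lower}

Throughout, $\bP$ has a unique Copeland winner $i^*$, as in \citet[Theorems~2.1, B.3 and~B.5]{bhh}. Let $L(j)$ consist of the arms that beat $j$, and $I(j)$ of those indifferent to $j$. Put
\[
a_j=|I(j)|,\qquad b_j=|L(j)|,\qquad d_j=\CP(i^*)-\CP(j).
\]
We write $\KL$ for the Kullback--Leibler divergence and $\kl(p,q)=\KL((p,1-p),(q,1-q))$.

\begin{theorem}[\citealp{bhh}]\label{thm:main}
Suppose that $\bP$ lies in one of the two classes below and that the learner is $\delta$-correct on that class. Then
\begin{equation}\label{eq:main}
\E_\bP[\tau]\ \ge\ \ln\frac1{2.4\delta}\,\sum_{j\ne i^*}C_j\min_{k\in L(j)\cup I(j)}\frac1{D_{j,k}},
\end{equation}
with the following coefficients.
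\begin{itemize}
\item[(i)] For the class in which all indifference probabilities are zero, $D_{j,k}=\kl\big(P^{(j,k)}_\succ,1-P^{(j,k)}_\succ\big)$ and
\[
C_j=\max\Big\{\frac{b_j}{d_j+1}\,\ind{b_j\ge d_j+1},\ \frac{b_j-1}{b_j+d_j-2}\,\ind{i^*\in L(j)}\Big\}.
\]
\item[(ii)] For the class in which all outcome probabilities are positive,
\begin{align*}
D_{j,k}&=\max\Big\{\KL\big(P^{(j,k)},(P^{(j,k)}_\cong,P^{(j,k)}_\succ,P^{(j,k)}_\prec)\big),\
\KL\big(P^{(j,k)},(P^{(j,k)}_\prec,P^{(j,k)}_\cong,P^{(j,k)}_\succ)\big)\Big\},\\
C_j&=\max_{(i,l)\in\Psi(j)}
\frac{\binom{a_j}{i}\binom{b_j}{l}}
{\binom{a_j-1}{i-1}\binom{b_j}{l}\ind{i\ge1}+\binom{a_j}{i}\binom{b_j-1}{l-1}\ind{l\ge1}},
\end{align*}
where $\Psi(j)$ is the set of integer pairs with $0\le i\le a_j$, $0\le l\le b_j$ and $i+2l\ge2d_j+1$.
\end{itemize}
\end{theorem}

A maximum over the empty set is zero, and so are $1/\infty$, a term whose indicator vanishes, and a summand with $L(j)\cup I(j)=\emptyset$. The fraction $0/0$, which occurs in (i) when $b_j=d_j=1$, is read as $1$.

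\section{COUNTING HALF POINTS}\label{sec:counting}

Our proof of Theorem~\ref{thm:main} (Section~\ref{sec:proof}) works with two quantities in place of $C_j$ and $D_{j,k}$:
\begin{equation}\label{eq:hk}
h_j=a_j+2b_j,\qquad
\kappa_{j,k}=\big(P^{(j,k)}_{(1)}-P^{(j,k)}_\succ\big)\ln\frac{P^{(j,k)}_{(1)}}{P^{(j,k)}_\succ}\ \in[0,\infty],
\end{equation}
where $P^{(j,k)}_{(1)}$ is the largest entry of $P^{(j,k)}$. We abbreviate $\lambda=\ln\frac1{2.4\delta}$, and we let $N_{j,k}=N_{k,j}$ be the expected number of duels between $j$ and $k$ under $\bP$.

\textbf{The idea.}
Arm $j$ has conceded $h_j$ half points to its opponents, and it overtakes $i^*$ if it recovers $2d_j+1$ of them. The learner must rule this out, in particular for the half points it samples least. This explains the coefficient $h_j/(2d_j+1)$ that appears below. Each pair distributes at most two half points, so summing over the arms loses a factor two. We regain that factor by turning a duel into a win for $j$ at a limiting cost of at most $\kappa_{j,k}/2$ in divergence. Exchanging $P^{(j,k)}_\succ$ with the probability of the mode, as the original proof does, costs $\kappa_{j,k}$.

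\textbf{Why the factor two matters.}
The original proof bounds $\sum_{k\in L(j)\cup I(j)}N_{j,k}$ from below for each $j$ and then combines these bounds. An indifferent pair of suboptimal arms occurs in two of the sums, so adding them gives only half of the right-hand side in (ii). Part (i) is unaffected.

No other way of combining the underlying inequalities gives the stated bound. Let arm $1$ beat arm $2$ and let all other pairs be indifferent, with probability $1/2$ for each mode and $1/4$ for the other outcomes. Every exchange costs $D=(\ln2)/4$. For $j\ge3$ we have $d_j=1/2$ and $C_j=(n-1)/2$, so \eqref{eq:main} asserts at least $\frac12(n-1)(n-2)\lambda/D$ duels when $\lambda>0$. The inequalities obtained by exchanges have the form $\sum_{k\in S}N_{j,k}\ge\lambda/D$, where $1\in S$ or $|S|\ge2$. They all hold if $N_{j,k}=\lambda/D$ for the pairs containing arm $1$ and $N_{j,k}=\lambda/(2D)$ for the others. These numbers add up to $\frac14(n-1)(n+2)\lambda/D$, which is smaller once $n\ge7$.

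\section{A SHARPER BOUND}\label{sec:sharper}

The same argument gives two refinements (proof in Section~\ref{sec:proof2}).

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(a)] Suppose that every pair has a unique mode under $\bP$, and that the learner is $\delta$-correct on the instances with the same supports as $\bP$. Then
\[
\E_\bP[\tau]\ \ge\ \ln\frac1{2.4\delta}\,\sum_{j\ne i^*}
\max\Big\{1,\ \frac{n-1-\CP(j)}{d_j+1/2}\Big\}\min_{k\in L(j)\cup I(j)}\frac1{\kappa_{j,k}}.
\]
\item[(b)] In Theorem~\ref{thm:main}(ii), whether or not the modes are unique, $C_j$ may be replaced by $\max\{C_j,1\}$ for all $j$ such that either $i^*\in I(j)$ and $h_j\ge2d_j$, or $i^*\in L(j)$ and $h_j\ge2d_j-1$.
\end{itemize}
\end{theorem}

The fraction in (a) compares the points that $j$ has conceded with the points it would need to exceed the winner's score. For binary feedback with a Condorcet winner, every coefficient in (a) equals $1$, whereas $C_j=1/2$ whenever $d_j\ge2$.

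Part (b) contains Theorem~B.5 of \citet{bhh}. That theorem replaces $C_j$ by its maximum with two further terms, which are non-zero exactly under the two conditions in (b). Both terms are at most $1$, being maxima of fractions whose numerator is also a summand of the denominator.

\section{CONCLUSION}

The lower bound for Copeland winner identification follows from one reweighting of the outcome probabilities and one sorted list per arm, with or without indifferences. We have not revisited the algorithms of \citet{bhh} or their upper bounds. Our alternative instances, like theirs, change the duels of a single challenger only, and we do not claim that the bound is tight on every instance. A natural next step is to include alternatives that also take further points from the winner, as \citet{khn} do for regret.

\appendix

\section{List of Symbols}

\begin{center}
\begin{tabular}{ll}
\hline
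$i^*$, $d_j$ & the Copeland winner, and its lead over arm $j$\\
$I(j)$, $a_j$ & the arms indifferent to $j$, and their number\\
$L(j)$, $b_j$ & the arms that beat $j$, and their number\\
$h_j$ & $a_j+2b_j$, the number of half points conceded by $j$\\
$\kappa_{j,k}$ & $(M-p)\ln(M/p)$, where $p=P^{(j,k)}_\succ$ and $M$ is the largest entry of $P^{(j,k)}$\\
$N_{j,k}$ & expected number of duels between $j$ and $k$ under $\bP$\\
$\lambda$ & $\ln(1/(2.4\delta))$\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We may assume that $\E_\bP[\tau]<\infty$ and $\lambda>0$, so that $\delta<1/2$. We use the inequality $\kl(\delta,1-\delta)\ge\lambda$, valid for all $\delta\in(0,1)$ \citep[Remark~2]{kcg}. The first lemma is the standard change of measure from the same paper. We include a proof for completeness.

\begin{lemma}\label{lem:change}
Let $\bQ$ be an instance with the same supports as $\bP$ in which $i^*$ is not a Copeland winner. Then
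$\sum_{j<k}N_{j,k}\,\KL\big(P^{(j,k)},Q^{(j,k)}\big)\ge\lambda$.
\end{lemma}

\begin{proof}
Since the supports agree, $\bQ$ is in the same class as $\bP$. Hence the event $\mathcal E=\{\tau<\infty,\ \hat\imath=i^*\}$ has $\prob_\bP(\mathcal E)\ge1-\delta$ and $\prob_\bQ(\mathcal E)\le\delta$. Let
\[
Z=\sum_{t\le\tau}\ln\frac{P^{(i_t,j_t)}(o_t)}{Q^{(i_t,j_t)}(o_t)}.
\]
The summands are bounded, $\E_\bP[\tau]$ is finite, and both $\{\tau\ge t\}$ and $(i_t,j_t)$ are determined before $o_t$ is drawn. So $\E_\bP[Z]$ equals the sum in the statement (Wald's identity).

Put $r=(1-\delta)/\delta>1$, and let $W=r$ on $\mathcal E$ and $W=1/r$ elsewhere. On each event $\{\tau=t\}$, the likelihood ratio of $\bQ$ to $\bP$ is $e^{-Z}$. Therefore
\[
\E_\bP\big[We^{-Z}\big]=\E_\bQ\big[W\,\ind{\tau<\infty}\big]\le\delta r+(1-\delta)/r=1.
\]
Jensen's inequality gives $\E_\bP[Z]\ge\E_\bP[\ln W]\ge(1-2\delta)\ln r=\kl(\delta,1-\delta)\ge\lambda$.
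\end{proof}

Say that a set $S\subseteq\mathcal A\setminus\{j\}$ \emph{promotes} $j$ if letting $j$ beat every arm of $S$, with all other pairs unchanged, gives $j$ a strictly higher score than $i^*$.

\begin{lemma}\label{lem:promote}
If $S$ promotes $j$ and $\kappa_{j,k}<\infty$ for all $k\in S$, then $\sum_{k\in S}N_{j,k}\,\kappa_{j,k}\ge2\lambda$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$. For each $k\in S$, write $p=P^{(j,k)}_\succ$ and $M=P^{(j,k)}_{(1)}$. We have $p>0$ because $\kappa_{j,k}<\infty$. Raise the weight of $j\succ k$ just above $M$ and renormalize:
\[
Q^{(j,k)}=\frac{\big(M+\varepsilon,\ P^{(j,k)}_\cong,\ P^{(j,k)}_\prec\big)}{1+M+\varepsilon-p}.
\]
Leave the other pairs as they are. This preserves supports and makes $j$ beat every arm of $S$, so Lemma~\ref{lem:change} applies to $\bQ$. As $\varepsilon\downarrow0$, the divergence $\KL(P^{(j,k)},Q^{(j,k)})$ tends to
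\[
\ln(1+M-p)-p\ln\frac Mp
\ \le\ (M-p)-p\ln\frac Mp
\ \le\ \Big(\frac{M+p}2-p\Big)\ln\frac Mp
\ =\ \frac{\kappa_{j,k}}2 .
\]
The second step is the classical inequality $\ln\frac Mp=\int_p^M\frac{dx}x\ge\frac{2(M-p)}{M+p}$, which holds because $1/x$ is convex. Passing to the limit in Lemma~\ref{lem:change} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each arm $j$, form a list that contains every $k\in I(j)$ once and every $k\in L(j)$ twice. It has $h_j$ entries. Give an entry $k$ the price $N_{j,k}$, and let $T_j$ be the total price of the list. A pair of arms contributes at most two entries to all lists together, so
\begin{equation}\label{eq:total}
\sum_{j\in\mathcal A}T_j\le2\,\E_\bP[\tau].
\end{equation}

\emph{Step 1: The coefficients.} For $j\ne i^*$ and $k\in L(j)\cup I(j)$, we claim that
\begin{equation}\label{eq:compare}
\kappa_{j,k}\le D_{j,k}\qquad\text{and}\qquad C_j\le\max\Big\{1,\frac{h_j}{2d_j+1}\Big\}.
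\end{equation}
Exchanging two entries $x,y$ of a probability vector produces the divergence $(x-y)\ln(x/y)$. Thus $\kappa_{j,k}$ equals $D_{j,k}$ in case (i), and it is one of the two terms defining $D_{j,k}$ in case (ii).

In case (i), the first term of $C_j$ is at most $2b_j/(2d_j+1)=h_j/(2d_j+1)$, and the second is at most $1$ because $d_j\ge1$. In case (ii), the reciprocal of the fraction indexed by $(i,l)\in\Psi(j)$ is
\[
\frac i{a_j}+\frac l{b_j}\ \ge\ \frac{i+2l}{h_j}\ \ge\ \frac{2d_j+1}{h_j},
\]
where a term with numerator zero is omitted. This proves \eqref{eq:compare}.

\emph{Step 2: The cheapest half points.} Fix $j\ne i^*$ whose summand in \eqref{eq:main} is non-zero. Then $C_j>0$ and $h_j\ge1$, and $\kappa_j:=\max_{k\in L(j)\cup I(j)}\kappa_{j,k}$ is positive and finite. Let $m$ be the integer $\min\{h_j,2d_j+1\}$. Let $S$ consist of the arms occurring among the $m$ cheapest entries of the list of $j$, together with all $k\neq j$ for which $\kappa_{j,k}=0$.

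The set $S$ promotes $j$. If $h_j\ge2d_j+1$, then $j$ gains at least $m/2=d_j+\frac12$ points, while $i^*$ gains nothing. If $h_j\le2d_j$, then $\Psi(j)$ is empty, so $C_j>0$ forces case (i). There, every opponent $k\notin L(j)$ has $\kappa_{j,k}=0$. Hence $S=\mathcal A\setminus\{j\}$, so $j$ reaches the score $n-1$ and $i^*$ does not.

The $m$ cheapest entries cost at most $(m/h_j)T_j$ in total. By Lemma~\ref{lem:promote},
\[
2\lambda\ \le\ \sum_{k\in S}N_{j,k}\,\kappa_{j,k}\ \le\ \kappa_j\,\frac m{h_j}\,T_j,
\]
that is,
\begin{equation}\label{eq:arm}
T_j\ \ge\ \frac{2\lambda}{\kappa_j}\,\max\Big\{1,\frac{h_j}{2d_j+1}\Big\}.
\end{equation}
Summing \eqref{eq:arm} over these arms $j$ and using \eqref{eq:total} and \eqref{eq:compare} gives \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proof2}

\begin{proof}
Again assume $\E_\bP[\tau]<\infty$ and $\lambda>0$. Lemmas~\ref{lem:change} and~\ref{lem:promote} use correctness only on instances with the same supports as $\bP$. By \eqref{eq:total}, it suffices to establish \eqref{eq:arm} for each arm $j$ with a non-zero summand. For (a) this is because unique modes give $h_j=2(n-1-\CP(j))$, and for (b) it follows from \eqref{eq:compare}.

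Such an arm has $h_j\ge1$ and $0<\kappa_j<\infty$, and Step~2 yields \eqref{eq:arm} as soon as its set $S$ promotes $j$. Only the case $h_j\le2d_j$ has to be checked again. In that case $S\supseteq L(j)\cup I(j)$.

(a) All modes are unique, so $j$ already beats every opponent outside $L(j)\cup I(j)$. After the change it beats all other arms, and so $S$ promotes $j$.

(b) Here $C_j=0$, so one of the two conditions in the statement holds. Arm $j$ gains at least $h_j/2$ points. Arm $i^*$ loses $1/2$ if $i^*\in I(j)$, and it loses $1$ if $i^*\in L(j)$. Under either condition, the gain and the loss add up to at least $d_j+\frac12$, so $S$ promotes $j$.
\end{proof}

\end{document}
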